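# A short convergence proof for the implicit trust-region method on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the global convergence theorem of Baker, Absil and Gallivan for the implicit Riemannian trust-region method. The theorem says that the gradients tend to zero if the cost is bounded below on the initial level set, its lifts are radially Lipschitz continuously differentiable, the model Hessians are bounded, and the steps achieve a fixed fraction of the local Cauchy decrease. The original proof rests on a lower bound for the size of the trust region in terms of the gradient. Ours replaces that bound by a single limit, computed with the mean value theorem. The same argument covers $C^1$ costs and retractions when the initial level set is compact, a setting in which the lower bound can be false. We also give a direct proof, under the original second-order hypotheses, of the order of convergence to a nondegenerate minimizer.

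*Keywords:* optimization on manifolds, trust-region methods, global convergence, truncated conjugate gradient

## 1. Introduction

A trust-region method judges a step by the ratio $\rho$ between the decrease of the cost and the decrease of a quadratic model. In the classical scheme, this ratio governs the radius of a ball in which the model is minimized. The convergence theory goes back to Powell (1970, 1975) and is surveyed in Conn et al. (2000). It was carried over to Riemannian manifolds in Absil et al. (2007).

The Implicit Riemannian Trust-Region (IRTR) method, introduced for eigenvalue problems in Baker et al. (2006), has no radius. Its trust region is the set of steps whose ratio is at least a threshold $\rho'\in(0,1)$. The main convergence result is Theorem 3.3 of Baker et al. (2008). It states that $\|\operatorname{grad} f(x_k)\|\to0$, given a lower bound on the cost, a radial Lipschitz condition, bounded model Hessians and sufficient model decrease.

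The work in the original proof lies in the estimate
$$\Delta_x\ \ge\ \min\{\beta_\Delta\|\operatorname{grad} f(x)\|,\ \delta_{\rm RL}\}, \tag{1.1}$$
where $\Delta_x$ is the distance to the edge of the trust region along the direction of steepest descent, and $\beta_\Delta,\delta_{\rm RL}$ are positive constants (Lemma 3.1 and Corollary 3.1 there). To obtain it, one integrates the Lipschitz condition, bounds the model error from above and the model decrease from below, and chooses $\beta_\Delta$ to control the quotient.

We know of no shorter published proof of the theorem, and streamlined analyses of related methods follow the same plan. Curtis et al. (2018, Lemma 2.4) bound the radius from below by a multiple of the gradient norm. Rieussec and Bastin (2026) make a similar bound one of their structural conditions. The general descent theorem of Boumal et al. (2019, Theorem 3) assumes a guaranteed decrease at each iteration, which for the IRTR method is what (1.1) supplies.

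This paper shows that (1.1) can be omitted. If the gradients stayed away from zero along a subsequence, then arbitrarily short steepest descent steps would fail the ratio test. But the ratios of such steps tend to one.

Arguing from a sequence of rejected steps is a classical device. It is the usual way to analyze the Armijo rule; see Bertsekas (1995, Proposition 1.2.1) and, on manifolds, Absil et al. (2008, Theorem 4.3.1). Fletcher (1987, Theorem 5.1.1) uses it for a trust-region method with an explicit radius. Those proofs work near an accumulation point, with steps that the algorithm has tried and discarded. Our observation is that, although the IRTR method discards no outer step, the definition of $\Delta_x$ provides a rejected step at the iterate itself. No accumulation point is needed.

Section 2 recalls the method. Section 3 proves the global convergence theorem and then the theorem on the order of local convergence. Section 4 applies the global argument to costs for which (1.1) fails.

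## 2. Implicit Riemannian Trust-Region Method

The definitions in this section are those of Baker et al. (2008). Let $(M,g)$ be a finite-dimensional Riemannian manifold and let $f:M\to\mathbb R$ be differentiable. Let $R:TM\to M$ be a retraction, that is, a differentiable map whose restrictions $R_x$ to the tangent spaces satisfy $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. The lifted cost $\hat f=f\circ R$ has restrictions $\hat f_x=f\circ R_x$, with $\hat f_x(0)=f(x)$ and $\operatorname{grad}\hat f_x(0)=\operatorname{grad} f(x)$.

Given a symmetric operator $H_x$ on $T_xM$, the model and the ratio are
$$m_x(\xi)=f(x)+g_x(\operatorname{grad} f(x),\xi)+\tfrac12 g_x(\xi,H_x\xi),
\qquad
\rho_x(\xi)=\frac{\hat f_x(0)-\hat f_x(\xi)}{m_x(0)-m_x(\xi)}. \tag{2.1}$$
The ratio is defined wherever its denominator is nonzero. For a fixed $\rho'\in(0,1)$, the trust region at $x$ is $\{\xi\in T_xM:\rho_x(\xi)\ge\rho'\}$.

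**Algorithm 2.1 (IRTR).** Given $x_0\in M$, repeat for $k=0,1,2,\dots$:

1. Choose an approximate minimizer $\eta_k$ of $m_{x_k}$ among the vectors satisfying $\rho_{x_k}(\eta_k)\ge\rho'$.
2. Set $x_{k+1}=R_{x_k}(\eta_k)$.

We consider runs that never reach a critical point exactly, and write $\gamma_k=\|\operatorname{grad} f(x_k)\|>0$.

The global analysis allows any inner solver that decreases the model sufficiently. The local analysis concerns the following adaptation of the method of Steihaug (1983) and Toint (1981).

**Algorithm 2.2 (Truncated CG).** Fix $\kappa\in(0,1)$, $\theta\ge0$ and a symmetric positive definite preconditioner. Apply the preconditioned conjugate gradient (CG) method to $H_x\eta=-\operatorname{grad} f(x)$, starting from $\eta^0=0$. Denote its iterates by $\eta^j$, its search directions by $d_j$ and its residuals by $r_j=\operatorname{grad} f(x)+H_x\eta^j$. At step $j$, make these tests in order.

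1. If $\|r_j\|\le\|r_0\|\min\{\kappa,\|r_0\|^\theta\}$, return $\eta^j$.
2. If $g_x(d_j,H_xd_j)\le0$, return a point $\eta^j+\tau d_j$ of the trust region, with $\tau>0$.
3. If $\rho_x(\eta^{j+1})<\rho'$, return a point $\eta^j+\tau d_j$ of the trust region, with $\tau>0$.

## 3. Convergence Analysis for IRTR

The two subsections below are independent of each other. They prove Theorems 3.3 and 3.5 of Baker et al. (2008), respectively, with no added hypotheses.

### 3.1 Global Convergence

The statement of the theorem uses two definitions, also taken from that paper.

**Definition 3.1 (Radially L-$C^1$ Function).** The lift $\hat f$ is *radially L-$C^1$* on a set $S\subseteq M$ if there are $\beta_{\rm RL},\delta_{\rm RL}>0$ with the following property. For every $x\in S$ and every unit vector $\xi\in T_xM$, the function $\varphi(t)=\hat f_x(t\xi)$ satisfies
$$|\varphi'(t)-\varphi'(0)|\le\beta_{\rm RL}\,t\qquad(0\le t<\delta_{\rm RL}).$$

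**Definition 3.2 (Local Trust Region).** At a point $x$ that is not critical, let
$$p_x=-\frac{\operatorname{grad} f(x)}{\|\operatorname{grad} f(x)\|},\qquad
\Delta_x=\inf\{t>0:\rho_x(tp_x)<\rho'\},$$
with $\inf\emptyset=\infty$. The *local trust region* consists of the vectors $tp_x$ with $0<t\le\Delta_x$. We write $p_k$ and $\Delta_k$ when $x=x_k$.

**Theorem 3.1 (Global Convergence).** *Let $\{x_k\}$ be generated by Algorithm 2.1, and let $L=\{x:f(x)\le f(x_0)\}$. Assume that*

- *(i) $f$ is bounded below on $L$;*
- *(ii) each $\hat f_{x_k}$ is $C^1$, and $\hat f$ is radially L-$C^1$ on $L$;*
- *(iii) there is $\beta_H\in(0,\infty)$ such that $\|H_{x_k}\|\le\beta_H$ for all $k$;*
- *(iv) there is $c_1>0$ such that $m_{x_k}(0)-m_{x_k}(\eta_k)\ge c_1\gamma_k\min\{\Delta_k,\gamma_k/\beta_H\}$ for all $k$.*

*Then $\lim_{k\to\infty}\|\operatorname{grad} f(x_k)\|=0$.*

*Proof.* Since $\rho_{x_k}(\eta_k)\ge\rho'$, assumption (iv) gives
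$$f(x_k)-f(x_{k+1})\ \ge\ \rho'c_1\gamma_k\min\{\Delta_k,\gamma_k/\beta_H\}\ \ge\ 0 .$$
So the iterates stay in $L$, and the left side tends to zero by (i).

Suppose that $\gamma_k\ge\varepsilon>0$ along a subsequence, and restrict $k$ to it. Then $\Delta_k\to0$. By the definition of $\Delta_k$, there are positive numbers $t_k\to0$ with $\rho_{x_k}(t_kp_k)<\rho'$ for all large $k$.

The functions $t\mapsto\hat f_{x_k}(tp_k)$ and $t\mapsto m_{x_k}(tp_k)$ both have slope $-\gamma_k$ at $0$. By (ii) and (iii), once $t_k<\delta_{\rm RL}$, their slopes on $[0,t_k]$ differ from $-\gamma_k$ by at most $\beta_{\rm RL}t_k$ and $\beta_Ht_k$, respectively. The mean value theorem therefore gives
$$\rho_{x_k}(t_kp_k)=\frac{t_k(\gamma_k+a_k)}{t_k(\gamma_k+b_k)}\qquad\text{with } a_k\to0,\ b_k\to0. \tag{3.1}$$
Since $\gamma_k\ge\varepsilon$, this ratio tends to $1$. That contradicts $\rho_{x_k}(t_kp_k)<\rho'<1$. □

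**Remark 3.1.** Assumption (iv) is also expressed by saying that $\eta_k$ achieves a fixed fraction of the model decrease at the *local Cauchy point*, the minimizer of the model over the local trust region. That formulation is covered as well. The step $sp_k$ with $s=\min\{\Delta_k,\gamma_k/\beta_H\}$ decreases the model by at least $s\gamma_k-\frac12\beta_Hs^2\ge\frac12s\gamma_k$. A fraction $c$ of the local Cauchy decrease thus gives (iv) with $c_1=c/2$.

### 3.2 Local Convergence

Baker et al. (2008) use (1.1) a second time, together with the Cauchy decrease, to show that the trust region eventually stops interrupting the inner iteration. Here too it can be avoided, because the model decrease at a CG iterate is known exactly.

We use the following standard properties of preconditioned CG started at zero, for positive definite $H_x$ (Nocedal and Wright, 1999, Section 5.1). The residual vanishes after at most $\dim M$ steps. Until then the directions $d_j$ are nonzero, and $d_0$ is a descent direction. The iterate $\eta^j$ minimizes $m_x$ over the span of $d_0,\dots,d_{j-1}$. In particular,
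$$\eta^j\ne0\quad\text{and}\quad g_x(r_j,\eta^j)=0\qquad(j\ge1). \tag{3.2}$$

The last part of the proof below is the inexact Newton argument of Dembo et al. (1982), used on manifolds in Absil et al. (2007).

**Theorem 3.2 (Order of Local Convergence).** *Consider Algorithm 2.1 with steps computed by Algorithm 2.2. Let $f$ and $R$ be $C^2$, and let $v$ be a critical point at which $\operatorname{Hess} f(v)$ is positive definite. Assume that there are constants $\beta,\beta_{\rm L2}\ge0$ and $\delta_1,\delta_2>0$ such that*
$$\|H_{x_k}-\operatorname{Hess}\hat f_{x_k}(0)\|\le\beta\gamma_k\quad\text{for all }k, \tag{3.3}$$
$$\|\operatorname{Hess}\hat f_x(\xi)-\operatorname{Hess}\hat f_x(0)\|\le\beta_{\rm L2}\|\xi\|\quad\text{whenever }\operatorname{dist}(x,v)<\delta_1,\ \|\xi\|<\delta_2. \tag{3.4}$$
*Put $q=\min\{\theta+1,2\}$. Then there is a constant $c$ such that every generated sequence converging to $v$ satisfies*
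$$\operatorname{dist}(x_{k+1},v)\le c\,\operatorname{dist}(x_k,v)^q$$
*for all sufficiently large $k$.*

*Proof.* Let $\lambda$ be half the smallest eigenvalue of $\operatorname{Hess} f(v)$, let $\Lambda$ be twice the largest, and put $C=\beta+\beta_{\rm L2}/\lambda$. All statements below are for large $k$.

In normal coordinates $u$ centered at $v$, the gradient of $f$ is $\operatorname{Hess} f(v)u+o(\|u\|)$. Hence
$$\lambda\operatorname{dist}(x_k,v)\le\gamma_k\le\Lambda\operatorname{dist}(x_k,v), \tag{3.5}$$
and $\gamma_k\to0$. The operator $\operatorname{Hess}\hat f_x(0)$ depends continuously on $x$. At $x=v$ it equals $\operatorname{Hess} f(v)$, by the chain rule and $\operatorname{grad} f(v)=0$. So (3.3) gives $H_{x_k}\succeq\lambda I$, and test 2 never ends the inner iteration.

Write $x=x_k$, and let $\eta=\eta^j$, $j\ge1$, be any iterate of the untruncated CG method. By (3.2),
$$\lambda\|\eta\|^2\le g_x(\eta,H_x\eta)=-g_x(\operatorname{grad} f(x),\eta)\le\gamma_k\|\eta\|.$$
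Therefore
$$\|\eta\|\le\gamma_k/\lambda,\qquad m_x(0)-m_x(\eta)=\tfrac12g_x(\eta,H_x\eta)\ge\tfrac12\lambda\|\eta\|^2 .$$

The model error $e=\hat f_x-m_x$ and its gradient vanish at $0$. By (3.3) and (3.4), its Hessian has norm at most $C\gamma_k$ on the ball of radius $\gamma_k/\lambda$. Integrating along the segment from $0$ to $\eta$ gives
$$\|\operatorname{grad} e(\eta)\|\le C\gamma_k\|\eta\|,\qquad |e(\eta)|\le\tfrac12C\gamma_k\|\eta\|^2 .$$
It follows that
$$|\rho_x(\eta)-1|=\frac{|e(\eta)|}{m_x(0)-m_x(\eta)}\le\frac{C\gamma_k}{\lambda}<1-\rho' .$$
This holds for every inner iterate, so test 3 never ends the inner iteration either.

Thus $\eta_k$ is a CG iterate returned by test 1, and its residual $r$ satisfies $\|r\|\le\gamma_k^{1+\theta}$. Consequently
$$\|\operatorname{grad}\hat f_{x_k}(\eta_k)\|=\|r+\operatorname{grad} e(\eta_k)\|\le\gamma_k^{1+\theta}+C\gamma_k^2/\lambda\le(1+C/\lambda)\gamma_k^q .$$
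By the chain rule, $\operatorname{grad}\hat f_{x_k}(\eta_k)=\mathrm DR_{x_k}(\eta_k)^*\operatorname{grad} f(x_{k+1})$. Since $(x_k,\eta_k)\to(v,0)$ in $TM$ and $\mathrm DR_v(0)=\mathrm{id}$, the singular values of $\mathrm DR_{x_k}(\eta_k)$ tend to $1$. Hence $\gamma_{k+1}\le2(1+C/\lambda)\gamma_k^q$. By (3.5), the theorem holds with $c=2(1+C/\lambda)\Lambda^q/\lambda$, which does not depend on the sequence. □

Baker et al. (2008) also state an attraction result for nondegenerate minimizers (their Theorem 3.4), referring to Absil et al. (2007) for its proof. We neither use nor reprove that result.

## 4. Application: Continuously Differentiable Costs

The proof of Theorem 3.1 needs only that $a_k\to0$ in (3.1), at any rate. The Lipschitz condition can therefore be replaced by uniform continuity, a familiar hypothesis for classical trust regions (Powell, 1975).

**Theorem 4.1.** *Let $f$ and $R$ be $C^1$, and let $L=\{x:f(x)\le f(x_0)\}$ be compact. If a sequence generated by Algorithm 2.1 satisfies (iii) and (iv) of Theorem 3.1, then $\|\operatorname{grad} f(x_k)\|\to0$.*

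*Proof.* Compactness gives (i). The unit tangent vectors based in $L$ form a compact set $U$. The continuous function $D(\xi,t)=\frac{\mathrm d}{\mathrm dt}f(R(t\xi))$ is therefore uniformly continuous on $U\times[0,1]$. In (3.1), the mean value theorem gives $a_k=D(p_k,0)-D(p_k,s_k)$ for some $s_k\in(0,t_k)$, so $a_k\to0$. The rest of the proof of Theorem 3.1 is unchanged. □

The next example shows that (1.1) can fail in this setting, so our argument does not depend on it even implicitly.

**Example 4.1.** Take $M=\mathbb R$, $R_x(\xi)=x+\xi$, $f(x)=|x|^{3/2}$ and $H_x=0$. For $x\ne0$, we have $\rho_x(tp_x)\to1$ as $t\to0$, while the step from $x$ to $-x$ has ratio $0$. Hence
$$0<\Delta_x\le2|x|=\tfrac89\,|f'(x)|^2 .$$
Start from $x_0\ne0$ and take $\eta_k=\frac14\Delta_kp_k$. These steps lie in the trust region, never reach the origin, and satisfy (iv) with $c_1=\frac14$. Theorem 4.1 gives $\gamma_k\to0$, and so $\Delta_k/\gamma_k\le\frac89\gamma_k\to0$. Along this run, (1.1) fails for every choice of positive constants.

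## 5. Concluding remarks

Under the hypotheses of Theorem 3.1, global convergence follows from two facts. A cost that decreases to a finite limit forces $\Delta_k\to0$ along any subsequence on which the gradient stays away from zero. Along such a subsequence, short steepest descent steps have ratio close to one. The estimate (1.1) remains useful for counting iterations, through Boumal et al. (2019, Theorem 3). It is needed neither for the global convergence theorem nor for the order of local convergence.
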